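# Reinforcement Learning Control with an Expected-Cost Safety Guarantee at Every Instant: A Black-Box Reduction via Uniform Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns on a physical plant should be safe while it is still learning. This paper studies the requirement of Han et al. that the expected value of a constraint function stay below a threshold at every instant. The plant is an unknown Markov decision process on a general state space, with bounded reward and one bounded constraint function. It is operated along a single trajectory, and expectations include the learner's own randomization. Suppose that a uniformly mixing controller is given and that it is safe with margin $\zeta$. It is shown that any reinforcement learning algorithm can then be wrapped so that the constraint holds exactly at every instant. Suppose also that the mixing time and the optimal bias spans are at most $D$, and that the algorithm has unconstrained regret $R(T)$ on the plant with random resets. Then the wrapped algorithm has regret $\tilde O((R(T)+\sqrt{DT})/\zeta)$, even against controllers that are safe only on average. If the given controller is unsafe, but the problem is feasible with margin $\zeta$ and a suitably sublinear $R$ is known, the constraint holds after a uniform finite time. For finite weakly communicating models and large $T$, the regret is $\tilde O(\sqrt{D|\mathcal S||\mathcal A|T}/\zeta)$, which is optimal up to logarithms.

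## 1 Introduction

Reinforcement learning (RL) finds controllers by trial and error, and the errors are the main obstacle to its use on real plants. Han, Tian, Zhang, Wang and Pan [1] asked for a model-free learner that optimizes performance subject to
$$\mathbb E\,c(s_t,a_t)\le d\qquad\text{for every }t\ge1,\tag{1}$$
both during learning and afterwards. They argued that the cumulative constraints of earlier methods [2, 3] are too weak, and that the missing property is the ability to recover, expressed as uniformly ultimate boundedness (UUB). Their certificate is an inequality under the time-averaged state distribution. Their algorithms can only estimate it, and the effect of the estimation error on safety was left open. No learning rate was given.

Guarantees for a single trajectory mostly concern cumulative violation in finite models. For ergodic models, Chen, Jain and Luo [4] obtain $\tilde O(\sqrt T)$ regret with bounded cumulative violation, improving on [5]. For weakly communicating models they obtain regret and violation $\tilde O(T^{2/3})$ efficiently, and $\tilde O(\sqrt T)$ inefficiently. They need no initial safe controller, but their bounds do not give (1). Given a safe controller, Liu et al. [6] keep the expected total cost of every episode below a threshold with high probability, using tabular confidence sets. Constraint (1) itself is delicate: even for a known finite model, deciding its feasibility is as hard as the Positivity problem for linear recurrences, see [7].

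General reductions from constrained to unconstrained RL have also been studied. They solve a new RL problem for each of many Lagrange multipliers [8], or require a reward-free learner [9]. On a single trajectory there is a further difficulty. If a gradient method updates the multiplier every $m$ steps, the usual analysis loses $\sqrt{Tm}$ for stale multipliers and $T/m$ for transients. This gives $T^{2/3}$ at best.

In this paper it is shown that, when uniform recovery is available, learning under (1) is essentially no harder than unconstrained learning. The contributions are as follows.

- A restart rule is given that turns the time-averaged distribution of any controller into the distribution at each instant (Theorem 1).
- A wrapper is constructed that enforces (1) around an arbitrary RL algorithm, given a safe recovery controller. Under a bounded-bias assumption it preserves the algorithm's regret, down to order $\sqrt T$, up to logarithms and the inverse safety margin (Theorem 2). With an unsafe recovery controller it gives UUB in mean (Theorem 3).
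- For finite models, the resulting rate is shown to be optimal up to logarithms, even among learners that are only required to be safe cumulatively (Corollary 1 and Theorem 4).

The wrapper uses no model and no confidence set. To my knowledge, no regret-preserving reduction of this kind was known on a single trajectory, even for cumulative constraints.

Section 2 formulates the problem and Section 3 presents the main results. Section 4 constructs and analyzes the algorithm. Section 5 treats finite models, and Section 6 concludes.

## 2 Preliminaries

The plant is a Markov decision process (MDP) with standard Borel state and action spaces $\mathcal S,\mathcal A$, unknown kernel $P$ and initial law $\rho$. The reward $r$ and the constraint function $c$ are measurable maps from $\mathcal S\times\mathcal A$ to $[0,1]$. Their values $r_t,c_t$ are observed at each step. The threshold is $d\in(0,1]$, and $b=d-c$ denotes the slack.

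A controller may randomize and use the whole history, so a learning algorithm is a controller. Expectations are over both the plant and the controller.

The span of a function is $\operatorname{sp}(f)=\sup f-\inf f$, and $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$. Logarithms are to base 2. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Ultimate Boundedness and Recovery

**Definition 1.** A controller is *UUB in mean* with bound $d$ on a class of plants if there is a $T_0$, common to all these plants and all initial laws, such that $\mathbb Ec_t\le d$ for $t>T_0$.

**Assumption 1 (recovery).** A stationary controller $\pi_0$ and an integer $\tau\ge1$ are known such that the closed-loop kernel $P_0$ satisfies $\|P_0^\tau(s,\cdot)-P_0^\tau(s',\cdot)\|\le\frac12$ for all $s,s'$.

By Dobrushin's contraction inequality, $P_0$ has a unique invariant law $\nu$, which need not be known, and
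$$\|P_0^k(s,\cdot)-\nu\|\le2^{-\lfloor k/\tau\rfloor},\qquad \operatorname{sp}(P_0^kf)\le2^{-\lfloor k/\tau\rfloor}\operatorname{sp}(f).\tag{2}$$

Assumption 1 is a quantitative form of UUB together with ergodicity. For example, suppose that under $\pi_0$ the state lies in an inner set after $T$ steps from any start. Suppose also that $P_0(s,\cdot)\ge\beta\varphi$ on this set, for some $\beta>0$ and probability law $\varphi$. Then $\tau=(T+1)\lceil1/\beta\rceil$ works.

### 2.2 Learning Control under a Safety Constraint

Performance is measured by the long-run average reward. The benchmark is the optimum under the weaker, averaged constraint:
$$J^*=\sup\Big\{\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Er_t\ :\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Ec_t\le d\Big\}.$$
The supremum is over controllers that know the plant. The goal is to satisfy (1) while keeping $\operatorname{Reg}(T)=\sum_{t\le T}(J^*-\mathbb Er_t)$ small, with no simulator and no physical resets.

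## 3 Theoretical Results

Three further assumptions are used.

**Assumption 2 (margin).** A number $\zeta\in(0,1]$ is known for which one of the following holds.

- **(S)** The controller $\pi_0$ satisfies (1) from $\rho$, and its stationary expected cost is at most $d-\zeta$.
- **(U)** Some unknown controller has long-run average cost at most $d-\zeta$. The controller $\pi_0$ may be unsafe.

**Assumption 3 (bounded bias).** For $\alpha\in[0,1]$ put $r^\alpha=\alpha r+(1-\alpha)(1-c)$. For every $\alpha$ there are a constant $g^\alpha$ and a measurable $h^\alpha$ with $\operatorname{sp}(h^\alpha)\le D$ such that
$$g^\alpha+h^\alpha(s)=\sup_a\{r^\alpha(s,a)+Ph^\alpha(s,a)\}.$$

For $\varepsilon\in[0,1]$, the *reset system* is $P^{(\varepsilon)}=(1-\varepsilon)P+\varepsilon\nu$. After each step an independent coin decides whether the next state is drawn afresh from $\nu$. Let $g^{\alpha,\varepsilon}$ be its optimal gain for the reward $r^\alpha$.

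For $\varepsilon>0$, its optimality equation is solved by the $(1-\varepsilon)$-discounted value function $V$ of $P$, with gain $\varepsilon\nu(V)$. Monotonicity of the Bellman operator gives $h^\alpha-\sup h^\alpha\le V-g^\alpha/\varepsilon\le h^\alpha-\inf h^\alpha$, as in [10]. Hence
$$g^{\alpha,\varepsilon}\ge g^\alpha-\varepsilon D,\qquad \operatorname{sp}(V)\le2D.\tag{3}$$
Moreover $\varepsilon V\to g^\alpha$ as $\varepsilon\to0$, so $g^\alpha$ is Lipschitz in $\alpha$.

**Assumption 4 (unconstrained learner).** For all $\alpha,\varepsilon,n$ and every initial state, the algorithm $\mathsf A$, run for $n$ steps on $P^{(\varepsilon)}$ with the fixed reward $r^\alpha$, satisfies
$$ng^{\alpha,\varepsilon}-\mathbb E\sum_{k\le n}r^\alpha(s_k,a_k)\le R(n).$$
Here $R:[0,\infty)\to[0,\infty)$ is concave, and without loss of generality $R(n)\le n$. The algorithm may be told $n$ and the reset times.

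Thus $\mathsf A$ never has to handle a constraint or a changing reward.

The first result connects averages with instants. For a controller $\mathsf C$ started from $\nu$, let $\mu_t$ be the average of the laws of its first $t$ state-action pairs. This is the sampling distribution used in [1]. Put $L_t=\tau\lceil2\log(2t)\rceil$.

Define a new controller $\mathsf C^\circ$ as follows. At each time $t$, independently with probability $1/t$, it *restarts*: it abandons its current activity, applies $\pi_0$ for $L_t$ steps, and then runs $\mathsf C$ from the beginning. These probabilities are those of reservoir sampling [11].

**Theorem 1.** *Under Assumption 1, for every controller $\mathsf C$, every initial law and every $t\ge1$, the law of $(s_t,a_t)$ under $\mathsf C^\circ$ is within $(L_t+1)/t$ of $\mu_t$ in total variation.*

**Proof.** The last restart up to time $t$ occurs at $u\in\{1,\dots,t\}$ with probability
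$$\frac1u\prod_{j=u+1}^t\Big(1-\frac1j\Big)=\frac1t.$$
At most $L_t$ values of $u$ satisfy $u+L_u>t$.

Given any other value, $(s_t,a_t)$ is the $k$-th pair of a run of $\mathsf C$, where $k=t-u-L_u+1$. By (2), the initial law of this run is within $(2u)^{-2}$ of $\nu$. Since $u+L_u$ is strictly increasing, these indices $k$ are distinct elements of $\{1,\dots,t\}$. Therefore every measurable $\phi$ with values in $[0,1]$ satisfies
$$t\,\mathbb E\phi(s_t,a_t)\le t\,\mu_t(\phi)+L_t+\sum_{u\ge1}(2u)^{-2}\le t\,\mu_t(\phi)+L_t+1.$$
Taking indicator functions proves the claim. ∎

The main results follow. They are proved in Section 4.

**Theorem 2 (safety at every instant).** *Let Assumptions 1 and 2(S) hold, let $D\ge\tau$, and let $\mathsf A$ be any algorithm. The controller of Section 4, built from $\mathsf A,\pi_0,\tau,D,\zeta,d$ alone, has the following properties.*

*i) $\mathbb Ec_t\le d$ for every $t\ge1$.*

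*ii) If Assumptions 3 and 4 also hold, then for every $t\ge1$,*
$$J^*-\mathbb Er_t\le C\log^7(2t)\,\frac{R(t)+\sqrt{Dt}}{\zeta t}.\tag{4}$$
*Consequently $\operatorname{Reg}(T)\le C\log^8(2T)\,(R(T)+\sqrt{DT})/\zeta$.*

**Theorem 3 (UUB without a safe controller).** *Let Assumptions 1, 2(U), 3 and 4 hold, with $D\ge\tau$ and $R$ known and $R(n)\log^3n=o(n)$. There is a $T_0$, depending only on $R,D,\zeta$, such that the controller of Section 4 satisfies $\mathbb Ec_t\le d$ and (4) for all $t>T_0$ and all initial laws. If $R(n)\le\sqrt{\kappa n}$, then $T_0=\tilde O((\kappa+D)/\zeta^2)$.*

**Remark 1.** Part i) of Theorem 2 assumes nothing about $\mathsf A$, which may be a deep actor-critic method that fails to converge. In part ii) the wrapper does not know $R$, so it inherits whatever rate $\mathsf A$ attains on the reset systems of this particular plant.

## 4 Reinforcement Learning Algorithm with a Guarantee at Every Instant

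By Theorem 1, it suffices to build a controller with small regret and a small surplus of slack on every sufficiently long initial time interval. Its core is first described on the reset system and then implemented on the plant.

Put $\Lambda=1/\zeta$. For a *price* $\lambda\in[0,\Lambda]$, let $u_\lambda=r+\lambda b$. This equals $(1+\lambda)r^\alpha$ plus a constant, with $\alpha=1/(1+\lambda)$. A *copy at price $\lambda$* is an instance of $\mathsf A$ that receives this reward $r^\alpha$.

Under Assumption 3, $u_\lambda$ has a continuous gain $g(\lambda)$ and a bias $h_\lambda$ of span at most $2\Lambda D$. Its Bellman gap is
$$\Delta_\lambda(s,a)=g(\lambda)+h_\lambda(s)-u_\lambda(s,a)-Ph_\lambda(s,a)\ge0.$$
Let $\lambda^*$ minimize $g$ on $[0,\Lambda]$, and put $g^*=g(\lambda^*)$. Summing $\Delta_{\lambda^*}\ge0$ along any controller that is safe on average gives
$$J^*\le g^*\le g(0)\le1.\tag{5}$$
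Neither $\lambda^*$ nor $g^*$ is known to the algorithm.

The *fallback* is $\pi_0$ in case (S). In case (U) it is an instance of $\mathsf A$ with reward $1-c$. Put $R_0=0$ in case (S) and $R_0=R$ in case (U).

### 4.1 The Price Regulator

Fix $n=2^\ell\ge D$ with $\ell\ge1$, and set
$$Q=\sqrt{Dn},\qquad \varepsilon=1/Q,\qquad W=2\lceil2\ell Q\rceil.$$
The regulator acts for $n$ steps on $P^{(\varepsilon)}$, started from $\nu$. The resets divide time into *blocks*.

Each block is assigned to one copy, or to the fallback, before its initial state is seen. The others are paused. A resumed instance takes the initial state of its new block as the outcome of its last transition. All instances have horizon $n$, and the same fallback is kept throughout.

**Algorithm 1 (price regulator).** For *rounds* $q=0,1,2,\dots$, begin with the partition $\{[0,\Lambda]\}$ and perform $3\ell+1$ *phases* of the following form.

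1. Let $\Lambda=\lambda_0>\dots>\lambda_K=0$ be the endpoints of the partition, and let $J_i=[\lambda_i,\lambda_{i-1}]$. Create a fresh copy at each price $\lambda_i$. Set the *ledger* $B$ and all *charges* to zero.
2. Assign the next block to the fallback if $B<0$. Otherwise assign it to copy $\min\{\lfloor B/W\rfloor,K\}$.
3. Let $B'$ be $B$ plus the sum of $b_k$ over the block. For $1\le i\le K$, add $|J_i|\,o_i$ to the charge of $J_i$, where the overshoot is
$$o_i=\begin{cases}(B'-iW)^+,&B<iW,\\ (iW-B')^+,&B\ge iW.\end{cases}$$
Set $B\leftarrow B'$.
4. If some charge exceeds $\Lambda2^q$, bisect one such interval and end the phase. Otherwise return to step 2.

The ledger is a virtual queue, as in the drift-plus-penalty method [12]. The charges measure what is lost by using a coarse grid of prices. The key fact is that only intervals close to $\lambda^*$ can collect a large expected charge.

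**Lemma 1.** *Let $\sigma\le n$ be a random time such that the event $\{k\le\sigma\}$ is determined before action $k$. Under the hypotheses of Theorem 2 i) or Theorem 3,*
$$\mathbb E\sum_{k\le\sigma}b_k\ge-C\ell^3(R_0(n)+Q).\tag{6}$$
*If Assumptions 3 and 4 hold, then also*
$$\mathbb E\sum_{k\le\sigma}(g^*-r_k)\le C\Lambda\ell^6(R(n)+Q).\tag{7}$$

**Proof.** Write $R=R(n)$, $R_0=R_0(n)$ and $\delta_kf=f(s_{k+1})-f(s_k)$. Let $\mathbb E_k$ denote expectation given the history just before action $k$. All sums stop at $\sigma$. The last block is cut there and charged like the others.

Let $N$ be the number of blocks and $\bar m$ the greatest block length. Call a block *long* if its length exceeds $W/2$, and let $N'$ count the steps in long blocks. A long block occurs with probability at most $ne^{-2\ell}\le1/n$, and $\mathbb EN\le1+\varepsilon n$. Hence
$$D\,\mathbb EN\le2Q,\quad \varepsilon Dn=Q,\quad \frac{Dn}W\le Q,\quad \mathbb EN'\le1,\quad \mathbb E\bar m\le W\le6\ell Q.\tag{8}$$
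These bounds also hold within a phase, conditionally on the preceding history.

An overshoot is at most the length of its block, so the charge of $J$ is at most $|J|n$. No phase of round $\ell$ can therefore end. There are $O(\ell^2)$ phases, each with at most $3\ell+1$ intervals, and $O(\ell^3)$ copies in total.

*Step 1: drift inequalities.* For every price $\lambda$ and every step,
$$\Big|\mathbb E_k[u_\lambda+\delta_kh_\lambda]-g(\lambda)+\mathbb E_k\Delta_\lambda\Big|\le2\Lambda\varepsilon D.\tag{9}$$

Each block starts from a fresh sample of $\nu$, independent of its assignment. The steps given to a copy therefore form an initial segment of an $n$-step run of $\mathsf A$ on $P^{(\varepsilon)}$. Indeed, one may generate such a run when the copy is created and read its blocks on demand.

Sum (9) along this full run, and use Assumption 4 and (3). The expected sum of its gaps is at most $2\Lambda(R+2\varepsilon Dn+D)$. Gaps are nonnegative, so the bound also holds for the random initial segment that is used.

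On the steps of a copy at price $\lambda$, put $e_k=\mathbb E_k\Delta_\lambda+4\Lambda\varepsilon D$. Conditionally on the history before its phase,
$$\mathbb E\sum_{\text{copy}}e_k\le C\Lambda(R+Q).\tag{10}$$
Now apply (9) at $\lambda$ and at $\lambda^*$. Since $g(\lambda)\ge g^*$ and $\Delta_{\lambda^*}\ge0$, these steps satisfy
$$\mathbb E_k[u_\lambda+\delta_kh_\lambda]\ge g^*-e_k,\tag{11}$$
$$\mathbb E_k[(\lambda-\lambda^*)b_k+\delta_k(h_\lambda-h_{\lambda^*})]\ge-e_k.\tag{12}$$

For the fallback there are a function $f_0$ of span at most $2D$ and variables $e_k\ge0$ such that, on its steps,
$$\mathbb E_k[b_k+\delta_kf_0]\ge\zeta-e_k,\qquad \mathbb E\sum_{\text{fallback}}e_k\le C(R_0+Q).\tag{13}$$
In case (U), take $f_0=h^0$ and repeat the argument above. The optimal gain of $b$ is at least $\zeta$.

In case (S), let $\bar b(s)$ be the mean of $b(s,\cdot)$ under $\pi_0$, and put $f_0=\sum_{j\ge0}P_0^j(\bar b-\nu\bar b)$. By (2), $\operatorname{sp}(f_0)\le2\tau$. Also $\bar b+P_0f_0-f_0=\nu\bar b\ge\zeta$. So (13) holds with $e_k=2\varepsilon D$, without Assumptions 3 and 4.

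*Step 2: a variance bound.* Let $I$ be the set of steps of one copy, or of the fallback. Suppose that $0\le f\le H$ and that $\mathbb E_k\delta_kf\ge-x_k$ on $I$, with $x_k\ge0$. Then
$$\mathbb E\sum_I(\delta_kf)^2\le H^2\,\mathbb EN+2H\,\mathbb E\sum_Ix_k.\tag{14}$$
This follows from $(\delta_kf)^2=\delta_k(f^2)-2f(s_k)\delta_kf$, because the first term telescopes in each block. The device is familiar from minimax regret analyses such as [13].

*Step 3: proof of (6).* Let $X$ be the martingale whose increments are $b_k+\delta_kf_0-\mathbb E_k[b_k+\delta_kf_0]$ on fallback steps and zero elsewhere. Shift $f_0$ into $[0,2D]$ and apply (14) with $x_k=1+e_k$. Since $R_0,Q\le n$, the terminal value of $X$ has second moment at most $CDn$. Doob's inequality gives $\mathbb E\max|X|\le CQ$.

In any phase, consider the last block that begins with $B\ge0$. It ends with $B\ge-\bar m$, and all later steps of the phase belong to the fallback. By (13), the final ledger of the phase is at least
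$$-\bar m-2D-2\max|X|-\sum_{\text{fallback}}e_k.$$
The sum in (6) is the sum of the $O(\ell^2)$ final ledgers, so (8) and (13) prove (6).

*Step 4: far intervals have small charge.* Call $J$ *far* if $\operatorname{dist}(J,\lambda^*)\ge|J|$. The claim is that, conditionally on the history before a phase, each far interval $J_i$ satisfies
$$\mathbb E[\text{charge of }J_i]\le C\Lambda(R+W).\tag{15}$$

Let $\lambda$ be the endpoint of $J_i$ nearest to $\lambda^*$. Put $w=|\lambda-\lambda^*|$ and $H=4\Lambda D$, so that $|J_i|\le w\le\Lambda$. Let $O$ be the sum of the overshoots $o_i$ in the phase. The charge is at most $wO$. If $w\le H/W$, then $wO\le Hn/W\le4\Lambda Q$. Assume from now on that $wW>H$.

Use the coordinate $y=\operatorname{sign}(\lambda-\lambda^*)(B-iW)$. The copy at price $\lambda$ is selected exactly when $y\in[0,W)$ if $\lambda>\lambda^*$, and exactly when $y\in(0,W]$ if $\lambda<\lambda^*$. Define
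$$\psi(y)=\begin{cases}y,&y\le0,\\ y-y^2/W,&0\le y\le W/2,\\ W/4,&y\ge W/2,\end{cases}\qquad F=\max\{\psi,0\}.$$
Consider a block that moves $y$ to $y'$.

- If it belongs to this copy, then $0\le o_i=(-y')^+=[F(y')-F(y)]-[\psi(y')-\psi(y)]$.
- If it does not, is not long, and has $y\le0$, then $o_i=(y')^+\le2[F(y')-F(y)]$.
- If it does not, is not long, and has $y\ge W$, then $o_i=0=F(y')-F(y)$.
- Any remaining block is long, say of length $m$, and satisfies $o_i\le2[F(y')-F(y)]+3m$.

In the first case, bound $o_i$ by twice the displayed expression. Summing over the blocks and using $0\le F\le W/4$ gives
$$O\le\frac W2+3N'-2\sum_{\text{blocks of the copy}}[\psi(y')-\psi(y)].\tag{16}$$

Shift $f=h_\lambda-h_{\lambda^*}$ into $[0,H]$. Let $y_k$ be the running value of $y$ before step $k$, and put $z_k=y_k+f(s_k)/w$. Since $w(y_{k+1}-y_k)=(\lambda-\lambda^*)b_k$, inequality (12) says that $\mathbb E_k[z_{k+1}-z_k]\ge-e_k/w$ on the steps of the copy.

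The derivative $\psi'$ lies in $[0,1]$ and is $(2/W)$-Lipschitz. Hence, on these steps,
$$\mathbb E_k[\psi(z_{k+1})-\psi(z_k)]\ge-\frac{e_k}w-\frac1W\,\mathbb E_k\Big[2+\frac{2(\delta_kf)^2}{w^2}\Big].$$
Also $0\le\psi(z_k)-\psi(y_k)\le H/w$. Substitution in (16) yields
$$w\,\mathbb EO\le\frac{wW}2+3w+2H\,\mathbb EN+2\,\mathbb E\sum e_k+\frac{4wn}W+\frac4{wW}\,\mathbb E\sum(\delta_kf)^2,$$
where the sums run over the steps of the copy.

Apply (14) with $x_k=w+e_k$. Because $wW>H$, the last term is at most
$$4H\,\mathbb EN+\frac{8Hn}W+8\,\mathbb E\sum e_k.$$
Now (8) and (10) give (15).

*Step 5: the total charge.* Let $Z$ be the sum of the charges of all far intervals in all phases. By (15), $\mathbb EZ\le C\ell^3\Lambda(R+W)$.

A bisected interval has $|J|n>\Lambda$, so its length is $\Lambda2^{-j}$ with $0\le j<\ell$. At most three dyadic intervals of each length are not far. A completed round bisects $3\ell+1$ distinct intervals, so one of them is far. Thus round $q$ can be completed only if $\Lambda2^q<Z$.

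The last round $\bar q$ therefore satisfies $\Lambda2^{\bar q}\le\Lambda+2Z$. Each charge in round $q$ is at most $\Lambda2^q+\Lambda\bar m$. It follows that the sum $\Gamma$ of all charges satisfies
$$\mathbb E\Gamma\le(3\ell+1)^2\,\mathbb E\sum_{q\le\bar q}(\Lambda2^q+\Lambda\bar m)\le C\ell^5\Lambda(R+W).\tag{17}$$

*Step 6: proof of (7).* Assign the price $\Lambda$ to the fallback, and let $\lambda(k)$ be the price at step $k$. In a given phase, define
$$\Phi(B)=\Lambda B-\sum_{i=1}^K|J_i|(B-iW)^+.$$
Its right derivative at $B$ is the price selected there. Moreover $\Phi(0)=0$ and $\Phi\le\Lambda KW$.

The discrete Tanaka identity reads
$$(B'-iW)^+-(B-iW)^+=\mathbf 1_{\{B\ge iW\}}(B'-B)+o_i.$$
It shows that the sum of $\lambda(k)b_k$ over the phase equals $\Phi$ at the final ledger plus the charges of the phase. Hence
$$\sum_{k\le\sigma}\lambda(k)b_k\le C\ell^3\Lambda W+\Gamma.\tag{18}$$

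Write $g^*-r_k=(g^*-u_{\lambda(k)})+\lambda(k)b_k$. On the steps of a copy, bound the first term by (11). On fallback steps, (5) gives $g^*-u_\Lambda\le\Lambda(\zeta-b_k)$, and (13) applies. The bias terms telescope within blocks and contribute at most $2\Lambda DN$. By (8), (10) and (13), the first terms have expected sum at most $C\ell^3\Lambda(R+Q)$. Together with (17) and (18), this proves (7). ∎

### 4.2 Implementation on the Plant

The plant cannot be reset, so each reset is replaced by a recovery. The regulator tosses the reset coins itself, and applies $\pi_0$ for $2\ell\tau$ steps before every block. These steps are hidden from the copies and from the ledger. The regulator stops after $n$ plant steps.

By (2), each block starts within $n^{-2}$ of $\nu$, conditionally on the preceding blocks. The record of coins and non-recovery steps is therefore within $1/n$ in total variation of the record on the reset system. This changes the expectations in Lemma 1 by at most 2.

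Whether the $k$-th non-recovery step occurs by plant time $t$ depends only on earlier coins. So the number of such steps up to time $t$ is an admissible $\sigma$. The expected number of recovery steps is at most $2\ell\tau(1+\varepsilon n)\le4\ell Q$.

Consequently there is an absolute constant $C_0\ge22$ such that, from any initial state and for every $t\le n$, the plant satisfies
$$\mathbb E\sum_{k\le t}b_k\ge-G_\ell,\qquad G_\ell:=C_0\ell^3\big(R_0(2^\ell)+\sqrt{D2^\ell}\big).\tag{19}$$
Under Assumptions 3 and 4, it also satisfies (7) with $\sigma=t$.

Put $m_\ell=\lceil3G_\ell/\zeta\rceil$. Let $\ell_0$ be the least positive integer such that $m_\ell\le2^\ell$ for all $\ell\ge\ell_0$. It is finite under the hypotheses of either theorem, and $2^{\ell_0}\ge D$. Set $T_0=2^{\ell_0+1}$.

**Algorithm 2 (complete controller).** The controller $\mathsf C$ proceeds in epochs $\ell=\ell_0,\ell_0+1,\dots$.

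1. *Save:* run a fresh fallback, with horizon $2^\ell$, for $m_\ell$ uninterrupted steps.
2. *Learn:* run the regulator with $n=2^\ell$ for $2^\ell$ steps.

The controller applied to the plant is $\mathsf C^\circ$.

**Proof of Theorems 2 and 3.** The argument for (13), with $\varepsilon=0$, shows that the first $t$ steps of saving stage $\ell$ have expected slack at least $\zeta t-R_0(2^\ell)-2D$. The subtracted amount is at most $G_\ell$. For $\ell>\ell_0$ it is at most $G_{\ell-1}/2$, by concavity of $R_0$.

By (19), each completed epoch therefore contributes expected slack at least $3G_\ell-G_\ell-G_\ell=G_\ell$. The cumulative expected slack is at least $G_\ell$ throughout learning stage $\ell$. It is at least $G_{\ell-1}/2$ throughout saving stage $\ell>\ell_0$.

Let $t>m_{\ell_0}$ lie in epoch $\ell$, so that $t\le2^{\ell+2}$. For some $j\in\{\ell-1,\ell\}$ with $j\ge\ell_0$,
$$t\,\mu_t(b)\ge G_j/2\ge11j\tau\ge\tau(2\ell+7)\ge L_t+1.$$
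Theorem 1 now gives $\mathbb Ec_t\le d$ under $\mathsf C^\circ$.

In case (S), the controller $\mathsf C^\circ$ applies only $\pi_0$ up to time $m_{\ell_0}$. So (1) holds at those times too. This proves both safety statements.

If $t>T_0$, then $t$ lies in an epoch $\ell>\ell_0$, and $2^\ell\le2t$. Bound the regret of each saving step by 1, and use (7) on the learning stages. This gives
$$t\,(g^*-\mu_t(r))\le C\Lambda\log^7(2t)\big(R(t)+\sqrt{Dt}\big).$$
Since $t\ge D\ge\tau$, Theorem 1 and (5) give (4).

Finally, $m_1>2$, so minimality of $\ell_0$ gives $m_{\ell_0-1}>2^{\ell_0-1}$. This yields the estimate for $T_0$ in Theorem 3. In case (S) it yields $\sqrt{T_0}\le C\Lambda\sqrt D\log^3T_0$. On $[1,\infty)$, the function $\sqrt x/\log^3(2x)$ is within a constant factor of an increasing function. So for $t\le T_0$ the right side of (4) is at least 1 once $C$ is large, and (4) holds trivially. Summing (4) over $t$ proves the regret bound. ∎

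### 4.3 Further Discussion

First, Assumption 1 cannot simply be dropped. Let two states alternate deterministically from a fixed start. In the first, an action $a\in\{0,1\}$ gives $r=c=a$. In the second, $r=c=0$. With $d=1/2$, the controller $a=0$ is safe with margin $1/2$, and Assumption 3 holds. Here $J^*=1/2$, whereas (1) limits the average reward to $1/4$.

Second, (1) is a statement about expectations. If $c$ is the indicator of an unsafe set, it bounds the probability of being unsafe at each instant. It does not bound that probability conditionally on the learner's history.

Third, the results concern the average reward, whereas [1] maximizes a discounted return. They also require bounded $r$ and $c$, and recovery from every state. The logarithmic factors have not been optimized.

## 5 Application to Finite Models

### 5.1 Regret Bound

The following result of Boone and Zhang [13] is used. On a finite weakly communicating MDP with rewards in $[0,1]$ and optimal bias span at most $D'\ge1$, their algorithm PMEVI-DT has expected regret $\tilde O(\sqrt{D'|\mathcal S||\mathcal A|n})$ once $n$ exceeds a polynomial in $D',|\mathcal S|,|\mathcal A|$.

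**Corollary 1.** *Let a finite weakly communicating MDP satisfy Assumptions 1, 2(S) and 3, with $D\ge\tau$ known. Then Algorithm 2, with PMEVI-DT as $\mathsf A$, satisfies (1). Once $T$ exceeds a polynomial in $D,|\mathcal S|,|\mathcal A|$, it also satisfies*
$$\operatorname{Reg}(T)=\tilde O\big(\sqrt{D|\mathcal S||\mathcal A|T}/\zeta\big).$$

**Proof.** For $\varepsilon>0$, the states reachable from the support of $\nu$ form a closed communicating class of $P^{(\varepsilon)}$. All other states are transient under every controller. So $P^{(\varepsilon)}$ is weakly communicating, and its bias span is at most $2D$ by (3). Assumption 4 holds with $R(n)=\tilde O(\sqrt{D|\mathcal S||\mathcal A|n})+\operatorname{poly}(D,|\mathcal S|,|\mathcal A|)$, and Theorem 2 applies. ∎

**Remark 2.** At time $t$ the wrapper keeps $O(\log t)$ copies of $\mathsf A$ and advances at most one of them. It therefore preserves computational efficiency.

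### 5.2 Matching Lower Bound

The next construction adapts the arguments of [14, 15]. The unknown dynamics affect the cost rather than the reward, which produces the factor $1/\zeta$.

**Theorem 4.** *Let $m\ge1$, $k\ge2$ and $\theta\ge2$ be integers, let $0<\zeta\le1/4$, and let $T\ge km\theta/\zeta^2$. There is a family of communicating MDPs with $m+2$ states and $2k$ actions, sharing $r,c,d,\rho,\pi_0$, that satisfy Assumptions 1, 2(S) and 3 with $\tau=D=4\theta$. Any controller with $\sum_{t\le T}\mathbb Ec_t\le dT$ on all of them has, on at least one,*
$$\operatorname{Reg}(T)\ge\frac{\sqrt{km\theta T}}{240\,\zeta}.$$

**Proof.** Put $\eta=\sqrt{km\theta/(96T)}$, so that $\eta\le\zeta$, and put $p=\theta/(\theta+1)$. The states are $m$ contexts, a good state and a bad state. An action is a pair $(j,z)\in\{1,\dots,k\}\times\{0,1\}$.

From context $x$, the next state is good with probability $\frac12+\eta\mathbf 1_{\{j=j^*(x)\}}$ and bad otherwise. The unknown map $j^*$ indexes the family. From the good or bad state, the system moves to a uniform context with probability $1/\theta$ and otherwise stays. Define
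$$r=z,\qquad c=\tfrac12\mathbf 1_{\{s\text{ is not good}\}}+2\zeta z,\qquad d=\tfrac12-\tfrac p4+\zeta.$$
The initial law gives mass $p/2$ to each of the good and bad states, and spreads the rest uniformly over the contexts. The probability of being in a context is then $1/(\theta+1)$ at all times.

Call a step *correct* if $j^*(x)$ is chosen in a context $x$. The quantity $v_t=\mathbb P(s_t\text{ is good})-p/2$ satisfies $v_1=0$ and
$$v_{t+1}=(1-1/\theta)v_t+\eta\,\mathbb P(\text{step }t\text{ is correct}).\tag{20}$$
In particular $v_t\ge0$, so the controller $\pi_0\equiv(1,0)$ satisfies Assumption 2(S).

From any state and under any actions, the law after two steps dominates $1/(2\theta)$ times the uniform law on contexts. Two runs can thus be coupled to meet in expected time at most $4\theta$, and within $4\theta$ steps with probability at least $1/2$. This gives Assumption 1. It also bounds the span of every discounted optimal value function by $4\theta$. Assumption 3 follows in the vanishing-discount limit.

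A controller that always chooses correctly can take $z=1$ with probability $\frac12+p\eta/(4\zeta)$ and have average cost $d$. So $J^*$ is at least this number.

For a learner, let $N^*$ count the correct steps up to $T$. By (20), $\sum_{t\le T}v_t\le\eta\theta\,\mathbb EN^*$. The cumulative constraint then gives $\sum_{t\le T}\mathbb Er_t\le T/2+\eta\theta\,\mathbb EN^*/(4\zeta)$. Hence
$$\operatorname{Reg}(T)\ge\frac{\eta\theta}{4\zeta}\Big(\frac T{\theta+1}-\mathbb EN^*\Big).\tag{21}$$

Draw $j^*$ uniformly at random. Condition on the times and identities of the context visits, which do not depend on the actions or on $j^*$. Let $n_x$ be the number of visits to $x$.

Compare with the model in which all choices at $x$ have success probability $\frac12$. The relative entropy of Bernoulli$(\frac12)$ with respect to Bernoulli$(\frac12+\eta)$ is at most $4\eta^2$. The chain rule, Pinsker's inequality and averaging over $j^*(x)$ bound the expected number of correct steps at $x$ by
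$$n_x\big(1/k+\eta\sqrt{2n_x/k}\big).$$

Put $\bar n=T/(\theta m)\ge1$. Each transition enters $x$ with conditional probability at most $1/(\theta m)$. So $\mathbb En_x^2\le(1+2\bar n)\mathbb En_x$, and Cauchy–Schwarz gives $\mathbb En_x^{3/2}\le\sqrt{3\bar n}\,\mathbb En_x$. Therefore
$$\mathbb EN^*\le\Big(\frac1k+\eta\sqrt{\frac{6\bar n}k}\Big)\frac T{\theta+1}\le\frac34\cdot\frac T{\theta+1}.$$
By (21), the average regret over the family is at least $p\eta T/(16\zeta)$. Since $p\ge2/3$, the claim follows. ∎

## 6 Conclusion

For bounded reward and one bounded constraint function, a safe and uniformly mixing controller suffices to make any RL algorithm satisfy the expected-cost constraint at every instant. Under a bounded-bias assumption, the wrapped algorithm keeps its regret rate on the reset system, down to order $\sqrt T$, up to logarithms and a factor $1/\zeta$. For finite models and long horizons, the resulting rate is optimal up to logarithms. This gives a precise form to the view of [1] that the ability to recover is what connects averaged guarantees with safety at each instant.

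Three questions are left open: i) whether the $\sqrt T$ reduction extends to several constraints, for which Theorem 1 already holds; ii) whether uniform recovery can be replaced by a Lyapunov drift condition with unbounded cost; iii) what is lost if safety is required conditionally on the learning history.
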